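# The Real Risk of Bayesian Sample-Path Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Variable-number sample-path methods add scenarios until a Bayesian test, computed from those same scenarios, is passed. Their analysis assumes that the Bayes risk reflects the real probability of error. We determine how far this is true for the posterior test of global $\delta$-optimality, on a compact feasible set with continuous sample functions. For Gaussian output with known covariance, all points that pass with Bayes risk $\Phi(-z)$, $z>2$, are truly $(2+\sqrt2)\delta$-optimal, except with probability $\Phi(2-z)$. With any smaller factor the real risk can be arbitrarily close to one. The bound does not depend on the dimension, the objective, the covariance or the solver. When the covariance is unknown, the Student posterior with Bayes risk $\alpha$ has the same sharp factor and real risk at most $\alpha^{1-o(1)}$ as $\alpha\to0$, for points computed from the sample average function. Without normality, and with a larger universal factor, the real risk is controlled by the error of an ordinary $t$-test on one fixed pair of points.

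**Keywords** sample-path method, simulation-based optimization, Bayesian analysis, common random numbers, optimality gap

## 1 Introduction

The parameters of a simulated system are often tuned on one stored set of random scenarios. Competing designs then face identical conditions, and deterministic optimization software can be used. The user must decide when enough scenarios have been stored. This is delicate, because the optimizer favors designs on which the stored scenarios happen to be optimistic.

We consider the problem
$$\min_{x\in X} f(x)=\mathbb E[F(x,\xi)]. \tag{1.1}$$
Given i.i.d. scenarios $\xi_1,\dots,\xi_N$, write $F_i=F(\cdot,\xi_i)$. The *sample-path method* minimizes $\hat f=\hat f^N=N^{-1}\sum_{i\le N}F_i$ in place of $f$.

Deng and Ferris [6] proposed a *Variable-Number Sample-Path* (VNSP) scheme for choosing $N$. They model the output as normal with unknown covariance, and increase $N$ until the posterior probability that a step is unsatisfactory becomes small. They distinguish this *Bayes risk* from the *real risk*, which is a probability over sample paths. Their convergence proof postulates that the two are close [6, Assumption 4]. Bayesian selection procedures with common random numbers [5, 8] raise the same issue; see [7] for a comparison of the two kinds of guarantee.

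Our purpose is to prove such a relation for the statement a user ultimately needs, namely that a point is within $\delta$ of the optimal value. Suppose the posterior gives this statement probability at least $1-\alpha$, where $\alpha=\Phi(-z)$ and $\Phi$ is the standard normal distribution function. For compact $X$ and continuous sample functions we show the following.

- **Gaussian output, known covariance.** For $z>2$, the true gap is at most $(2+\sqrt2)\delta$, simultaneously for all such points and tolerances, except with probability $\Phi(2-z)$ (Theorem 1). No smaller factor gives any guarantee (Theorem 6). For a fixed $\delta$ and a larger universal factor, the real risk is at most a constant times $\alpha$ (Theorem 2).
- **Gaussian output, unknown covariance.** For every $N\ge2$, the Student posterior has real risk at most $\alpha^{1-o(1)}$. The factor is again $2+\sqrt2$ for a point computed from $\hat f$, and is at most 14 for all points simultaneously (Theorem 3).
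- **General output.** For $N\in\{12,18,24,\dots\}$, $z\ge3$ and a factor of 80, the real risk is at most six times the error of a one-dimensional $t$-bound with $N/6$ observations and critical value $(z-2)/3$ (Theorem 4).

For Gaussian output we also obtain a VNSP scheme whose iterates are all accurate with a prescribed probability (Theorem 5). Its sample number is nearly minimax for every covariance (Theorem 7).

There is a substantial literature on assessing sample-path solutions. The procedures in [2, 12, 16] have asymptotic guarantees, and bound the gap of a candidate that is independent of the assessment sample. Finite-sample bounds such as [10] involve the size of $X$ and known noise constants. Local Rademacher bounds [11] allow the sample to be reused, but require bounded losses; see also [21]. Multiplier bootstrap bounds for the excess loss are justified in [19] when the dimension is small relative to $N$. Resampled confidence regions for a whole mean vector are treated in [1].

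The closest results concern *rank verification*. For finite $X$, known covariance and $\delta=0$, the theorem of Sood [18], which extends Gutmann and Maymin [9], gives a real risk of at most $2\alpha$. That argument conditions on the winner. For $\delta>0$ many points can pass at once, and Theorem 6 shows that the direct analogue, with factor one, is false.

Our test uses the posterior on all of $X$, whereas the test in [6] is local to the current interpolation points. We do not prove the assumption of [6] for that local test. Section 4 shows that an optimality test restricted to points selected from the data can fail for every factor.

Section 2 describes the posterior models and the algorithm. Section 3 contains the risk bounds and the convergence analysis. Section 4 gives the worst-case examples.

## 2 The Bayesian Sample-Path Algorithm

The first assumption holds throughout. The second is used only where stated.

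**Assumption 1** *$X$ is a compact metric space, each $F(\cdot,\xi)$ is continuous, and $f$ is finite and continuous.*

**Assumption 2** *$V=F(\cdot,\xi)-f$ is a Gaussian random field.*

Fix a minimizer $x^*$ of $f$. Put $\operatorname{gap}(q,x)=q(x)-\min_Xq$ for $q\in C(X)$, and $\Delta(x)=\operatorname{gap}(f,x)$. Maximizers are chosen measurably. Probabilities of events that quantify over $x$ may be read as outer probabilities.

### 2.1 Posterior model properties

A posterior draw of $f$ has the form $\hat f+H$. When the covariance is known, $H=H_\Sigma$ is an independent copy of $V/\sqrt N$. Otherwise we use
$$H_g=\frac{1}{\sqrt{N(N-1)}}\sum_{i=1}^Ng_i(F_i-\hat f)\qquad\text{or}\qquad H_t=\frac{\sqrt{N-1}}{\chi}\,H_g. \tag{2.1}$$
Here the $g_i$ are standard normal and $\chi^2$ is chi-square with $N-1$ degrees of freedom, all independent of each other and of the data. On any finite set of points these are the normal and Student posteriors (2.12) and (2.13) of [6].

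Let $\Pi$ denote probability given the data. The Bayes risk is
$$R(x,\delta)=\Pi\big(\operatorname{gap}(\hat f+H,x)>\delta\big),$$
with a subscript $\Sigma$, $g$ or $t$ as appropriate. The real risk at factor $c$ is the probability of
$$\mathcal E(c,\alpha)=\{\text{there are }x\in X,\ \delta\ge0\text{ with }R(x,\delta)\le\alpha\text{ and }\Delta(x)>c\delta\}.$$
This event covers every way of choosing $x$ and $\delta$ from the data.

**Lemma 1** *(a) The set $K(x,\delta)=\{h:\operatorname{gap}(\hat f+h,x)\le\delta\}$ is closed and convex. It contains $0$ if $R(x,\delta)<1/2$.*

*(b) For $H_\Sigma$ or $H_g$, let $s(x,y)$ be the posterior standard deviation of $H(x)-H(y)$. If $R(x,\delta)\le\Phi(-z)$ with $z>0$, then*
$$\hat f(x)-\hat f(y)+z\,s(x,y)\le\delta\quad\text{for all }y\in X. \tag{2.2}$$

*Proof* The gap is convex and continuous in $h$. As $H$ is symmetric, a set of probability above $1/2$ contains a pair $\pm h$. For (b), the normal variable $(\hat f+H)(x)-(\hat f+H)(y)$ is at most $\delta$ with probability at least $\Phi(z)$. $\square$

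The next lemma compares the Student posterior with the known-covariance posterior, even though the sample covariance may be singular. It combines a rotation test [13] with the classical stereographic description of Student's law.

**Lemma 2** *Under Assumption 2, for $N\ge2$ and any fixed open convex set $K\subset C(X)$,*
$$\Pr\big(\Pi(H_t\notin K)\le\alpha\big)\cdot\Pr(H_\Sigma\notin K)\le4\alpha.$$

*Proof* We may assume $\alpha<1/4$. We may also assume $0\in K$, since otherwise $\Pi(H_t\notin K)\ge1/2$. Let $\|\cdot\|$ be the seminorm with open unit ball $K\cap(-K)$, and put $m=N-1$. An orthogonal change of the sample index gives independent copies $V_0,\dots,V_m$ of $V/\sqrt N$ such that
$$\hat f-f=V_0,\qquad H_t=\sum_{j=1}^mv_jV_j.$$
Here $v$ is an independent standard normal vector in $\mathbb R^m$ divided by $\chi$, so its density is proportional to $(1+|v|^2)^{-m}$.

Let $u=(u_0,\dots,u_m)$ be uniform on the unit sphere, and define
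$$p_0=\Pi\Big(\Big\|\sum_{j=0}^mu_jV_j\Big\|\ge\|V_0\|\Big),\qquad p=\Pi(\|H_t\|\ge\|V_0\|).$$
The law of $(V_0,\dots,V_m)$ is invariant under rotations of the index. After a uniform random rotation, $p_0$ is the upper tail probability of a statistic evaluated at a draw from its own law. Hence $\Pr(p_0\le a)\le a$ for every $a$.

The stereographic projection $(u_1,\dots,u_m)/(1-u_0)$ also has density proportional to $(1+|v|^2)^{-m}$, so we may take it to be $v$. Then
$$\sum_{j=0}^mu_jV_j=u_0V_0+(1-u_0)H_t.$$
If $0<u_0<1$ and the left side has seminorm at least $\|V_0\|$, then $\|H_t\|\ge\|V_0\|$. The event defining $p_0$ is unchanged by $u\mapsto-u$. Therefore $p_0\le2p$.

If both $\Pi(H_t\notin K)\le\alpha$ and $V_0\notin K$, then $p\le\Pi(\|H_t\|\ge1)\le2\alpha$, and so $p_0\le4\alpha$. These two events are independent, which proves the lemma. $\square$

Without normality we use a different property. A point that passes the test usually remains nearly optimal when a random block of scenarios is deleted, or even given negative weight. Write $\hat f_A$ for the average of the $F_i$ with $i\in A$.

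**Lemma 3** *Let $N=6n$, let $B$ be a uniform random set of $n$ indices, and let $A$ be its complement. If $R_g(x,\delta)\le\alpha<1/2$, then with probability at least $1-e\alpha$ over $B$, the point $x$ is $\delta$-optimal for both $\hat f_A$ and $(25\hat f_A-\hat f_B)/24$.*

*Proof* Take $B$ to index the $n$ smallest $g_i$ in (2.1). Given $B$, the vector $g$ is normal restricted to a convex cone, so it is log-concave. Its conditional mean $b$ equals $-\mu$ on $B$ and $\mu/5$ on $A$, where $\mu$ is the expected average of the $n$ largest of $N$ standard normals. Splitting these into groups of six shows that $\mu\ge\mathbb E\max(g_1,\dots,g_6)=1.267\ldots>5/4$.

Let $K\subset\mathbb R^N$ be the closed convex set of coefficients for which $H_g\in K(x,\delta)$. A half-space containing the mean of a log-concave law has probability at least $1/e$ [15, Lemma 5.12]. By separation, $b\notin K$ implies $\Pi(g\notin K\mid B)\ge1/e$. Thus $b\in K$ with probability at least $1-e\alpha$.

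Substituting $b$ for $g$ in (2.1) gives $\mu\sqrt{N/(N-1)}\,(\hat f_A-\hat f)$. Since $0\in K$, when $b\in K$ the point $x$ is $\delta$-optimal for $\hat f+\lambda(\hat f_A-\hat f)$ for all $0\le\lambda\le5/4$. Take $\lambda=1$ and $\lambda=5/4$. $\square$

### 2.2 The core algorithm

The algorithm works on levels $j=1,2,\dots$. Level $j$ uses the first $n_j=2^j$ scenarios of a single sample path.

**Algorithm 1** *Choose tolerances $\delta_1\ge\delta_2\ge\dots>0$ and a risk $\alpha\le1/2$. Set $j=1$. For $k=1,2,\dots$, obtain $x_k$ and $N_k$ from the VNSP scheme below, retaining the level $j$ between iterations.*

### 2.3 Bayesian VNSP scheme

For $0<a\le1$ define
$$\psi(a)=a\,(4+\ell e^{\ell}),\qquad \ell=\sqrt{8\log(1/a)}. \tag{2.3}$$
Then $\psi(a)=a^{1-o(1)}$ as $a\to0$, and $\psi(a)/\sqrt a$ is bounded. We can therefore fix a universal $c_0\ge1$ so that the levels $\alpha_j=(\alpha/(c_0j^2))^2$ satisfy $\sum_j\psi(2\alpha_j)\le\alpha$.

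*The VNSP scheme* At iteration $k$, repeat the following steps.

1. Use any solver, with any warm start, to find $x$ with $\operatorname{gap}(\hat f^{n_j},x)\le\delta_k/4$.
2. If $R_t(x,\delta_k)\le\alpha_j$, return $x_k=x$ and $N_k=n_j$. Otherwise increase $j$ by one.

Comment: Evaluating $R_t$ needs no new scenarios, but it requires minimizing reweighted sample-path functions over $X$, and some weights may be negative. We treat $R_t$ as exactly available, and we count scenarios rather than computation.

## 3 Risk and Convergence Analysis

### 3.1 Known covariance

We use two standard facts about the standard Gaussian measure $\gamma$ on $\mathbb R^d$. Suppose $\gamma(E)=\Phi(a)$. Then $\gamma(E+h)\ge\Phi(a-|h|)$, by the Neyman–Pearson lemma. Also, the $r$-neighborhood of $E$ has measure at least $\Phi(a+r)$, by Gaussian isoperimetry [14].

When $X$ is finite and Assumption 2 holds, there are vectors $a_x$, with $a_{x^*}=0$, and independent standard normal vectors $Z,Z'$ such that
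$$\hat f(x)-\hat f(x^*)=\Delta(x)-\langle a_x,Z\rangle,\qquad H_\Sigma(x)-H_\Sigma(x^*)=-\langle a_x,Z'\rangle.$$
Define
$$M(\zeta)=\max_y\{\langle a_y,\zeta\rangle-\Delta(y)\},\qquad G_x(\zeta)=M(\zeta)+\Delta(x)-\langle a_x,\zeta\rangle.$$
The posterior gap of $x$ is then $G_x(Z+Z')$. Call $x$ *$(\delta,z)$-certified at $\zeta$* if $\Pr(G_x(\zeta+Z')\le\delta)\ge\Phi(z)$. Such a point is $(\delta,z-|h|)$-certified at $\zeta+h$. Moreover, (2.2) becomes
$$z|a_x-a_y|\le\delta+G_y(\zeta)-G_x(\zeta). \tag{3.1}$$

The main step is to bound the *optimism* $O(x)=\Delta(x)-(\hat f(x)-\hat f(x^*))$ of a point that passes the test.

**Lemma 4** *Under Assumption 2, let $z>2$. The probability that some $x\in X$ and $\delta\ge0$ satisfy*
$$R_\Sigma(x,\delta)\le\Phi(-z)\quad\text{and}\quad O(x)>(1+\sqrt2)\delta+z\,s(x,x^*) \tag{3.2}$$
*is at most $\Phi(2-z)$.*

*Proof* First let $X$ be finite. Put $\kappa=\sqrt2-1=1/(1+\sqrt2)$. Let $E_z$ be the set of $\zeta$ for which, for some $x$ and $\delta$, the point $x$ is $(\delta,z)$-certified at $\zeta$ and
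$$\langle a_x,\zeta\rangle>\delta/\kappa+z|a_x|.$$
We must bound $\gamma(E_z)$. We begin by showing that $\gamma(E_2)<1/2$.

Take $\zeta\in E_2$, with its $x$ and $\delta$. Suppose that $M(\zeta+Z')\ge M(\sqrt2\,\zeta)$ and $\langle a_x,Z'\rangle\le2\kappa|a_x|$. Since $M(\sqrt2\,\zeta)\ge\sqrt2\langle a_x,\zeta\rangle-\Delta(x)$, we get
$$G_x(\zeta+Z')\ge\kappa\langle a_x,\zeta\rangle-\langle a_x,Z'\rangle>\delta.$$
The last event has probability at most $\Phi(-2)$. Therefore
$$\Pr\big(M(\zeta+Z')\ge M(\sqrt2\,\zeta)\big)\le\Phi(-2)+\Phi(-2\kappa)<0.23. \tag{3.3}$$

Let $U=(Z+Z')/\sqrt2$. The standard normal vectors $Z$ and $U$ have correlation $1/\sqrt2>0$, so they can be realized as conditionally i.i.d. given a common normal vector. Jensen's inequality, exchangeability and (3.3) give
$$\gamma(E_2)^2\le\Pr(Z\in E_2,\,U\in E_2)\le2\Pr\big(Z\in E_2,\ M(\sqrt2\,U)\ge M(\sqrt2\,Z)\big)\le0.46\,\gamma(E_2).$$
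Thus $\gamma(E_2)<1/2$. (This use of exchangeability is familiar from Monte Carlo and posterior predictive $p$-values [4, 17].)

If $\zeta\in E_z$ and $|h|\le z-2$, then $\zeta+h\in E_2$, with the same $x$ and $\delta$. Isoperimetry now yields $\gamma(E_z)\le\Phi(2-z)$.

For compact $X$, take increasing finite sets $X_m\ni x^*$ with dense union, and let $2<z'<z$. If $(x,\delta)$ satisfies (3.2), continuity and dominated convergence give $y\in\bigcup_mX_m$ and $\delta'>\delta$ that satisfy (3.2) with $z'$. Restricting the problem to $X_m$ can only lower $R_\Sigma(y,\delta')$, so the corresponding event occurs for all large $m$. Apply Fatou's lemma and let $z'\uparrow z$. $\square$

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(a) For $z>2$,*
$$\Pr\big(\mathcal E_\Sigma(2+\sqrt2,\ \Phi(-z))\big)\le\Phi(2-z).$$

*(b) Let $0<\theta\le1$ and $\theta z>2$. With probability at least $1-\Phi(2-\theta z)$, every minimizer $x$ of $\hat f$ and every $\delta\ge0$ with $R_\Sigma(x,\delta)\le\Phi(-z)$ satisfy $\Delta(x)\le(1+\sqrt2+\theta)\delta$.*

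*Proof* By (2.2), a point that passes has $O(x)\ge\Delta(x)-\delta+z\,s(x,x^*)$. If $\Delta(x)>(2+\sqrt2)\delta$, then (3.2) holds, which proves (a).

A minimizer of $\hat f$ also has $O(x)\ge\Delta(x)$. Averaging the two inequalities with weights $\theta$ and $1-\theta$ gives $O(x)\ge\Delta(x)-\theta\delta+\theta z\,s(x,x^*)$. Now apply Lemma 4 with $\theta z$. $\square$

The ratio $\Phi(2-z)/\Phi(-z)$ is unbounded. With a larger factor, the real risk is at most proportional to the Bayes risk.

**Theorem 2** *There is a universal constant $C$ such that, under Assumptions 1 and 2, for every fixed $\delta\ge0$ and $\alpha\in(0,1)$,*
$$\Pr\big(\text{some }x\text{ has }R_\Sigma(x,\delta)\le\alpha\text{ and }\Delta(x)>500\,\delta\big)\le C\alpha.$$

*Proof* We may assume $\alpha=\Phi(-z)$ with $z\ge4$. We may also assume that $X$ is finite, by the approximation in Lemma 4 with a fixed $\delta'>\delta$, followed by $\delta'\downarrow\delta$. Call $x$ *bad* if $\Delta(x)>500\delta$. Since $M\ge0$, a bad point with $G_x\le\delta$ somewhere has $a_x\ne0$.

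We select a reference point from the noisier data $Y=Z+Z'/2$, as in randomized selective inference [20]. Let $w$ be the first bad point with $G_w(Y)\le\delta$, if there is one. Put
$$\nu_w=a_w/|a_w|,\quad \varepsilon=\delta/|a_w|,\quad t=\langle\nu_w,Z\rangle,\quad r=\langle\nu_w,Z'\rangle,\quad y=t+r/2.$$
Given $Y$, the quantities $w,\varepsilon,y$ are fixed and $t$ has law $N(4y/5,1/5)$. Equivalently, $t-2r\sim N(0,5)$. The conditional density of $t$ can be written as
$$\sqrt{5/(2\pi)}\,\exp\big(-t^2/2-r^2/2+2y^2/5\big). \tag{3.4}$$

Fix a value of $Z$ at which a bad point $x$ is $(\delta,z)$-certified. Set
$$\nu_x=a_x/|a_x|,\quad\varepsilon_x=\delta/|a_x|,\quad z_1=\min\{z,\ 2+8\sqrt{z\varepsilon_x}\},\quad\zeta=Z-(z-z_1)\nu_x.$$
Then $x$ is $(\delta,z_1)$-certified at $\zeta$. Consider the shifted law $Z'=\Gamma-2(z-z_1)\nu_x$, with $\Gamma$ standard normal, so that $Y=\zeta+\Gamma/2$. With probability above $1/2$,
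$$G_x(\zeta+\Gamma)\le\delta\quad\text{and}\quad|\langle\nu_x,\Gamma\rangle|\le1. \tag{3.5}$$

Assume (3.5). By Lemma 1(a), $G_x\le\delta$ at $\zeta$, $Y$ and $\zeta+\Gamma$, so $w$ exists. The affine function $G_w-G_x$ is at least $-\delta$ at $\zeta$ and $\zeta+\Gamma$, and at most $\delta$ at their midpoint $Y$. Both endpoint values therefore lie in $[-\delta,3\delta]$. Together with (3.1) for $w$ and for $x^*$, this gives
$$|\langle a_w-a_x,\Gamma\rangle|\le4\delta,\qquad z_1|a_w-a_x|\le4\delta,\qquad\langle a_w,\zeta\rangle\ge\Delta(w)+z_1|a_x|-4\delta.$$
Since $z_1\ge2$, it follows that
$$|\langle\nu_w-\nu_x,\Gamma\rangle|\le6\varepsilon,\qquad\langle\nu_w,\zeta\rangle\ge z_1+492\varepsilon. \tag{3.6}$$

*Situation (a): $z_1=z$.* There is no shift. We have $|a_x|\le256\delta/z$, and so $\varepsilon\ge z/260$. By (3.6), $t-2r\ge z-2+480\varepsilon\ge\sqrt5\,z$. This event has probability at most $\alpha$. Hence the values of $Z$ in this situation have probability at most $2\alpha$.

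*Situation (b): $z_1<z$.* Now $\varepsilon_x<z/64$, and $\rho=|a_w-a_x|/|a_x|$ satisfies $\rho\le\frac12\sqrt{\varepsilon_x/z}\le1/16$. Consequently
$$\varepsilon_x\le\tfrac{17}{16}\varepsilon,\qquad\varepsilon\le z/60,\qquad z(1-\langle\nu_x,\nu_w\rangle)\le z\rho^2\le\varepsilon/2.$$
Let $p=\langle\nu_x,Z'\rangle$. Then $|p|\le2z$, and (3.6) gives $|p-r|\le7\varepsilon$. The likelihood ratio of the shifted law to the original law of $Z'$ is thus at most $e^{p^2/2}\le e^{r^2/2+14z\varepsilon}$. Furthermore,
$$|y-(t-z)|\le z_1+\tfrac12+\tfrac72\varepsilon\le\tfrac52+9\sqrt{z\varepsilon}.$$
Using (3.6) and $\frac25(a+b)^2\le\frac12a^2+2b^2$, we obtain
$$t-z\ge491\varepsilon,\qquad 2y^2/5\le(t-z)^2/2+25+324z\varepsilon. \tag{3.7}$$

Let $\Omega$ be the event that $w$ exists and (3.7) holds. It does not refer to $x$. Return to the original law of $Z'$, condition on $Y$, and use (3.4). With $\varphi=\Phi'$, the values of $Z$ in this situation have probability at most
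$$2\,\mathbb E\big[1_\Omega\,e^{r^2/2+14z\varepsilon}\big]\le2\sqrt5\,e^{25}\varphi(z)\,\sup_{\varepsilon\ge0}\int_{491\varepsilon}^\infty e^{338z\varepsilon-zu}\,du=2\sqrt5\,e^{25}\frac{\varphi(z)}z.$$
Since $\varphi(z)/z\le(1+z^{-2})\Phi(-z)$, the theorem follows. $\square$

The proof gives $C\le10^{12}$, so Theorem 2 settles only the order of the risk. Theorem 1 is the bound to use numerically.

### 3.2 Unknown covariance

**Theorem 3** *Let Assumptions 1 and 2 hold, let $N\ge2$ and $0<\alpha<1/2$, and let $\psi$ be as in (2.3).*

*(a) Suppose $x$ is a measurable function of $\hat f$. The probability that some $\delta\ge0$ has $R_t(x,\delta)\le\alpha$ and $\Delta(x)>(2+\sqrt2)\delta$ is at most $\psi(\alpha)$.*

*(b) $\Pr(\mathcal E_t(14,\alpha))\le\psi(2\alpha)$.*

*Proof* (a) The claim is trivial for $\alpha\ge1/4$. Otherwise let
$$K=\{h:\operatorname{gap}(\hat f+h,x)<\Delta(x)/(2+\sqrt2)\},\qquad q=\Pi(H_\Sigma\notin K).$$
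The set $K$ is open and convex, and it depends on the data only through $\hat f$. The event in question implies $\Pi(H_t\notin K)\le\alpha$. The residuals $F_i-\hat f$ are independent of $\hat f$, so Lemma 2 bounds its probability by $\mathbb E\min(1,4\alpha/q)$.

If $q<\Phi(-z)$, then $R_\Sigma(x,\delta)\le\Phi(-z)$ for some $\delta<\Delta(x)/(2+\sqrt2)$. For $z>2$, Theorem 1 gives
$$\Pr(q<\Phi(-z))\le\Phi(2-z)\le e^{2z}\Phi(-z),$$
because the normal hazard rate at $u\ge0$ is at most $u+1$. As $\Phi(-z)\le e^{-z^2/2}$, we conclude that
$$\Pr(q<a)\le a\,e^{\sqrt{8\log(1/a)}}\qquad(0<a\le1).$$
This also covers $a\ge\Phi(-2)$, where the right side is at least one. With $\ell=\sqrt{8\log(1/\alpha)}$,
$$\mathbb E\min(1,4\alpha/q)=4\alpha\int_{4\alpha}^\infty\frac{\Pr(q<a)}{a^2}\,da\le4\alpha+\alpha\int_0^\ell ue^u\,du\le\psi(\alpha).$$

(b) Let $w$ maximize $\Delta$ over the nonempty compact set $\{y:\operatorname{gap}(\hat f,y)\le\Delta(y)/14\}$, and put $\eta=\Delta(w)/14$. For the fixed problem, $w$ is a function of $\hat f$.

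Suppose $(x,\delta)$ witnesses $\mathcal E_t(14,\alpha)$. By Lemma 1(a), $x$ lies in this set, so $\eta>\delta$. If both $h$ and $-h$ lie in $K(x,\delta)$, then
$$(\hat f+h)(w)-(\hat f+h)(x)=2[\hat f(w)-\hat f(x)]-[(\hat f-h)(w)-(\hat f-h)(x)]\le2\eta+\delta,$$
and hence $\operatorname{gap}(\hat f+h,w)\le4\eta$. Thus $R_t(w,4\eta)\le2\alpha$, while $\Delta(w)=14\eta>(2+\sqrt2)\,4\eta$. Apply (a) to $w$; the bound is trivial if $2\alpha\ge1/4$. $\square$

### 3.3 General output distributions

Some condition on the noise is needed even when $X$ has two points, since a rare large loss may be absent from the sample. We show that a condition on fixed pairs is enough.

For a set $B$ of $n$ indices, let $s_B(x,y)$ be the usual standard error of the mean of the values $F_i(x)-F_i(y)$, $i\in B$. Define the ordinary upper $t$-bound and its worst error probability:
$$U_B(x,y)=\hat f_B(x)-\hat f_B(y)+u\,s_B(x,y),\qquad\beta_n(u)=\sup_{y\in X}\Pr\big(U_B(y,x^*)<\Delta(y)\big).$$
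The supremum is outside the probability, so $\beta_n$ involves no selection effect.

**Theorem 4** *Let Assumption 1 hold, let $N=6n$ with $n\ge2$, and let $z\ge3$. Then*
$$\Pr\big(\mathcal E_g(80,\Phi(-z))\big)\le6\,\beta_n\Big(\frac{z-2}3\Big).$$

*Proof* Set $u=(z-2)/3$, and draw $A,B$ as in Lemma 3. Let $w$ maximize $\Delta$ over $\{y:\operatorname{gap}(\hat f_A,y)\le\Delta(y)/80\}$, and put $\eta=\Delta(w)/80$. Given $B$, the point $w$ is independent of the scenarios in $B$. Hence
$$\Pr\big(U_B(w,x^*)<\Delta(w)\big)\le\beta_n(u). \tag{3.8}$$
Fix data in $\mathcal E_g(80,\Phi(-z))$, with witness $(x,\delta)$. It suffices to show that the event in (3.8) then has probability at least $1/6$ over $B$.

Suppose the conclusion of Lemma 3 holds. Then $x$ competes in the definition of $w$, so $\eta>\delta$. Let $d_A,d_B,d$ denote the value at $w$ minus the value at $x$ of $\hat f_A,\hat f_B,\hat f$, respectively. We have $d_A\le\eta$ and $25d_A-d_B\ge-24\delta$. Therefore
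$$d_B\le49\eta,\qquad d=(5d_A+d_B)/6\le9\eta.$$
Now (2.2) gives $z\,s(w,x)\le10\eta$. Here $s$ is the standard error from the full sample, and comparing sums of squares shows that
$$s_B^2\le\frac{N(N-1)}{n(n-1)}\,s^2\le66\,s^2.$$
It follows that $U_B(w,x)\le49\eta+\frac{10}3\sqrt{66}\,\eta\le77\eta$.

Next consider the pair $(x,x^*)$, which does not depend on $B$, and write $s=s(x,x^*)$. Under sampling without replacement, $\hat f_B(x)-\hat f_B(x^*)$ has mean $\hat f(x)-\hat f(x^*)$ and variance $5s^2$. Also $\mathbb E_B\,s_B(x,x^*)^2=6s^2$. Hence
$$\mathbb E_B\big[U_B(x,x^*)-\hat f(x)+\hat f(x^*)\big]_+\le\Big(\frac{\sqrt5}2+\sqrt6\,u\Big)s\le\frac{\sqrt6}3\,zs.$$
By Markov's inequality and (2.2), $U_B(x,x^*)\le\delta$ with probability at least $1-\sqrt6/3$. This is also true when $s=0$.

Both conclusions hold with probability at least $1-\sqrt6/3-e\Phi(-3)>1/6$. When they do, the triangle inequality for $s_B$ gives
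$$U_B(w,x^*)\le U_B(w,x)+U_B(x,x^*)\le78\eta<\Delta(w).\qquad\square$$

Comment: Suppose each nonconstant difference $F(y,\xi)-F(x^*,\xi)$ has standardized third absolute moment at most $m_3$. The Berry–Esseen bound for Student's statistic [3] gives $\beta_n(u)\le\Phi(-u)+c\,m_3/\sqrt n$ with $c$ universal. So the sample number needed for validity does not depend on the size or dimension of $X$, and the losses need not be bounded.

### 3.4 Convergence of the algorithm

The sample number is governed by the noise relative to the gap. For $\delta>0$ define
$$\|h\|_\delta=\max_x\frac{|h(x)-h(x^*)|}{\Delta(x)+\delta},\qquad\omega_\delta=\mathbb E\|V\|_\delta,\qquad\sigma_\delta^2=\max_x\frac{\operatorname{Var}(V(x)-V(x^*))}{(\Delta(x)+\delta)^2}.$$
Under Assumption 2, $\sigma_\delta\le\sqrt{\pi/2}\,\omega_\delta<\infty$.

**Theorem 5** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

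*(a) Every iteration terminates w.p.1. With probability at least $1-\alpha$, $\Delta(x_k)\le14\delta_k$ for all $k$. On this event, if $\delta_k\to0$, every limit point of $\{x_k\}$ solves (1.1).*

*(b) For each $k$, with probability at least $1-\alpha$, $N_k$ is at most the first $n_j$ satisfying*
$$n_j\ge c_1\big[\omega_{\delta_k}^2+(1+\sigma_{\delta_k}^2)\log(j/\alpha)\big],$$
*where $c_1$ is universal.*

*(c) If $\sup_k\omega_{\delta_k}<\infty$, then $N_\infty=\lim_kN_k$ is finite w.p.1.*

*Proof* An inaccurate iterate accepted at level $j$ implies $\mathcal E_t(14,\alpha_j)$ for $N=n_j$. Theorem 3(b) and the choice of $\alpha_j$ give the accuracy claim.

Suppose $\|\hat f-f\|_\delta\le1/8$ and $\operatorname{gap}(\hat f,x)\le\delta/4$. Then $\Delta(x)\le\delta$. If also $\|h\|_\delta\le1/8$, the function $\hat f+h-(\hat f+h)(x^*)$ is at most $\delta/2$ at $x$ and at least $-\delta/4$ everywhere. So $h\in K(x,\delta)$.

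The seminorm increases as $\delta$ decreases. Hence no test at level $j$ fails during the first $k$ iterations, provided that
$$\|\hat f^{n_j}-f\|_{\delta_k}\le1/8\quad\text{and}\quad\Pi(\|H_t\|_{\delta_k}>1/8)\le\alpha_j.$$

Unconditionally, $H_t$ has the law of $|v|V/\sqrt{n_j}$, with $v$ as in Lemma 2. Here $|v|^2$ is a ratio of independent chi-squares, and Chernoff's bound gives $\Pr(|v|>2)\le(4/5)^{n_j-1}$. Gaussian concentration [14] gives $\Pr(\|V\|_\delta>\omega_\delta+a)\le e^{-a^2/(2\sigma_\delta^2)}$ for $a>0$. By Markov's inequality, whenever $\sqrt{n_j}\ge32\,\omega_{\delta_k}$,
$$\Pr(N_k>n_j)\le\frac2{\alpha_j}\Big[(4/5)^{n_j-1}+\exp\Big(-\frac{n_j}{2048\,\sigma_{\delta_k}^2}\Big)\Big].$$
This proves (b). The bound tends to zero as $j\to\infty$, which gives termination. Under the hypothesis of (c) it does so uniformly in $k$, which proves (c). $\square$

Part (c) includes the additive-noise example of [6], where $\omega_\delta=0$. It also includes every finite problem with a unique minimizer.

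## 4 Worst-Case Examples

We first show that the factors in Theorems 1 and 3(a) are exact. All suprema below are over problems with finite $X$ that satisfy Assumption 2.

**Theorem 6** *Fix $z>0$ and $\alpha=\Phi(-z)$, and consider the probability that a point $x$ has $R_\Sigma(x,\delta)\le\alpha$ and $\Delta(x)>c\delta$ for some $\delta$.*

*(a) If $c<2+\sqrt2$, its supremum is $1$, for a point $x$ computed from $\hat f$. The same holds for $R_t$ when the supremum is also taken over $N$.*

*(b) If $x$ is the minimizer of $\hat f$, the supremum is $1$ for $c<1+\sqrt2$. It is at least $\Phi(-\theta z)$ for $c=1+\sqrt2+\theta$, $0<\theta\le1$.*

*Proof* Let $X=\{0,1,\dots,k\}$, with $f(0)=0$ and $f(y)=D>0$ for $y\ge1$. Scale the noise so that
$$\hat f(0)=0,\qquad\hat f(y)=D-\frac{Z_y}{\sqrt{2\log k}}-\sigma Z_0,$$
where $Z_0,\dots,Z_k$ are independent standard normals. Let $x$ minimize $\hat f$ over $\{1,\dots,k\}$. After division by $\sqrt{2\log k}$, the variables $Z_x$, $Z'_x$ and $\max_{y\ge1}(Z_y+Z_y')$ converge in probability to $1$, $0$ and $\sqrt2$ as $k\to\infty$. Thus, in probability,
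$$\operatorname{gap}(\hat f+H_\Sigma,x)\to\max\{\sqrt2-1,\ D-1-\sigma(Z_0+Z_0')\}. \tag{4.1}$$

(a) Take $\sigma=0$ and $D=\sqrt2$. Then $R_\Sigma(x,\delta)\to0$ in probability for every $\delta>\sqrt2-1$. Since $\sqrt2/(\sqrt2-1)=2+\sqrt2$, we can choose such a $\delta$ with $c\delta<D$. For $H_t$, the first entry in (4.1) becomes $\sqrt{1+|v|^2}-1$, and $|v|\to1$ in probability as $N\to\infty$.

(b) If $c<1+\sqrt2$, take $\sigma=0$, $\delta>\sqrt2-1$ and $c\delta<D<1$. With probability tending to one, $x$ minimizes $\hat f$ over all of $X$ and passes the test.

For the last claim take $\delta>\sqrt2-1$, $D>c\delta$ and $\sigma=\delta/z$. By (4.1),
$$R_\Sigma(x,\delta)\to\Phi\big(-z-Z_0+(D-1)/\sigma\big)\quad\text{in probability}.$$
On the event $Z_0>(D-1)/\sigma$, apart from a set of vanishing probability, $x$ minimizes $\hat f$ and passes. This event has probability $\Phi(-z(D-1)/\delta)$, which tends to $\Phi(-\theta z)$ as $D\downarrow c\delta$ and $\delta\downarrow\sqrt2-1$. $\square$

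Theorems 1(b) and 6(b) together determine the worst real risk of the exact sample-path solution. At factor $1+\sqrt2+\theta$ it is $\alpha^{\theta^2+o(1)}$. So even for this point, the real risk reaches the nominal exponent exactly at $2+\sqrt2$.

The example also shows why the test should range over $X$. Take $\sigma=0$ and $D=1/2$, and restrict the posterior to the selected pair $\{0,x\}$. The Bayes risk of the claim that $x$ is the better point tends to zero, yet the claim is always false.

Finally, we compare Theorem 5 with the best possible sample number by a standard Bayesian lower-bound argument. Let $W=\mathbb E(\max V-\min V)$ and $S^2=\max_{x,y}\operatorname{Var}(V(x)-V(y))$.

**Theorem 7** *Fix a continuous centered Gaussian field $V$, $\delta>0$ and $\alpha=\Phi(-z)\le1/400$. Suppose a method sees $N$ complete sample functions, knows the law of $V$, and returns a $\delta$-optimal point with probability at least $1-\alpha$ for every continuous $f$. Then*
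$$\sqrt N\ge\max\{W/16,\ Sz/3\}/\delta.$$

*Proof* Draw $f$ as an independent copy of $V/\sqrt N$. Then $\mathbb E[f\mid\text{data}]=\hat f/2$. For any output $x$,
$$\mathbb E\Delta(x)\ge\tfrac12\mathbb E\min\hat f-\mathbb E\min f=\frac{1-1/\sqrt2}{2}\,\frac W{\sqrt N}\ge\frac{0.146\,W}{\sqrt N}.$$
The Gaussian Poincaré inequality and $S\le\sqrt{\pi/2}\,W$ give $\mathbb E(\max V-\min V)^2\le(1+\pi/2)W^2$. By Cauchy–Schwarz, $\mathbb E\Delta(x)\le\delta+0.081\,W/\sqrt N$. The first bound follows.

If $S>0$, let $x,y$ attain $S$ and put $f_\pm=\pm3\delta\operatorname{Cov}(V(\cdot),V(x)-V(y))/S^2$. These functions have range at least $3\delta$, so no point is $\delta$-optimal for both. The best test between them has average error $\Phi(-3\delta\sqrt N/S)$, which must be at most $\alpha$. $\square$

We have $\omega_\delta\le W/\delta$ and $\sigma_\delta\le S/\delta$. For every covariance, the bound in Theorem 5(b) is therefore minimax up to a constant, an iterated logarithm and an additive $\log(1/\alpha)$.

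## 5 Conclusions

A posterior test of global optimality remains meaningful when it is computed from the scenarios that were used for optimization. For Gaussian output with known covariance, the worst effect of this reuse is a factor of exactly $2+\sqrt2$ in the tolerance, however large the problem is. Universal factors also suffice when the covariance is unknown, and for general output whenever ordinary pairwise $t$-bounds are reliable.

The factors 14, 80 and 500 have not been optimized. We do not know whether the sharp factor of Theorem 1 and the proportional risk of Theorem 2 can hold together. Cheaper evaluation of the test also deserves study. All of our risk bounds remain valid when the minimum of each posterior draw is replaced by a lower bound from a relaxation, since this can only increase the computed Bayes risk.
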